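# Is the Variational Bayes Portfolio a Bayes Portfolio?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes portfolio construction replaces a posterior expected exponential utility by a mean-field bound, which is refitted for every candidate portfolio. We ask whether an investor who does this is still Bayesian: does one distribution of returns explain all of their decisions, exactly and at every level of risk aversion? Under a Wishart prior the posterior predictive cannot do so, because it gives every nonzero portfolio infinite risk. We prove that another distribution does. It is infinitely divisible, and its risk is finite exactly where the variational fixed point exists. For flat and conjugate priors we construct it explicitly, in every dimension and at every sample size. For the non-conjugate Gaussian-Wishart and autoregressive models of Nguyen, Ridgway and Vernade, it exists for all large samples. For their Gaussian process model we prove the opposite: for all large samples, no such distribution exists.

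## 1 Introduction

An investor with risk aversion $\lambda>0$, who believes that the returns of $d$ assets have law $Q$, chooses weights $\delta$ in a set $\mathcal D$ by minimizing

$$\log\int e^{-\lambda\delta^\top y}\,Q(dy).\tag{1}$$

A Bayesian takes $Q$ to be the posterior predictive law. Nguyen, Ridgway and Vernade (2024), hereafter NRV, apply the Donsker–Varadhan formula to (1) and restrict the resulting supremum to product measures. Their algorithm treats this inner problem by a fixed-point iteration and descends the resulting objective in $\delta$.

The method is a form of loss-calibrated inference (Lacoste-Julien et al., 2011; Kuśmierczyk et al., 2019). Theory for such methods concerns how close the approximate decision is to the intended one (Jaiswal et al., 2023; Plummer, 2026). There is a more basic issue. The approximating measure changes with $\lambda\delta$, so competing portfolios are judged under different distributions, and the resulting preferences need not have the form (1) for any $Q$.

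They do have this form for a Gaussian target, where mean-field inference recovers every tilted mean (Giordano et al., 2018). In general, the Hessian of the objective at zero is, up to the factor $\lambda^2$, the linear response covariance of Giordano et al. Our question amounts to asking whether the responses *of all orders* are the cumulants of one probability law. We know of no earlier answer for a model with unknown covariance.

**Contributions.** We find this law in closed form for flat and conjugate priors (**Theorem 1**). Our main result establishes its existence for independent Gaussian and Wishart priors, where no closed form is available (**Theorem 2**). This gives a positive answer for two of the three models of NRV (**Corollary 1**). We prove a negative answer for the third (**Theorem 3**). Finally, in a one-asset model, truncating the prior to make the Bayes risk finite destroys the property (**Proposition 3**).

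**Notations.** For complex vectors, $u\cdot v=\sum_i u_iv_i$ and $|u|$ is the Hermitian norm. For matrices, $\|\cdot\|$ is the operator norm and $\|M\|_P^2=\operatorname{vec}(M)^\top P\operatorname{vec}(M)$. Square roots are principal, and $K^\circ$ is the interior of $K$.

## 2 Problem Setting

We treat the models of NRV together as

$$Y_t\mid\text{past},\Gamma,\Lambda\sim\mathcal N(\Gamma x_t,\Lambda^{-1}),\qquad \operatorname{vec}\Gamma\sim\mathcal N(\operatorname{vec}\Gamma_0,P^{-1}),\qquad\Lambda\sim\mathcal W(\nu_0,\psi_0).$$

The two priors are independent, and $x_t\in\mathbb R^k$ is known at time $t-1$. The Gaussian-Wishart (GW) model has $x_t=1$, and the autoregressive (AR) model has $x_t=Y_{t-1}$. The Gaussian process (GP) model has $k=n+1$ and $x_t=e_t$. We write $P=0$ for a flat prior on $\Gamma$.

Given $n$ observations, put $h=-\lambda\delta$, $x=x_{n+1}$, $G=\sum_{t\le n}x_tx_t^\top$ and $G_+=G+xx^\top$. Assume $G\succ0$ or $P\succ0$. Let $\pi_n$ be the posterior of $(Y_{n+1},\Gamma,\Lambda)$. The variational bound is

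$$h^\top\mathbb E_\rho Y_{n+1}-\mathrm{KL}(\rho,\pi_n),\qquad\rho=\rho_y\otimes\rho_\Gamma\otimes\rho_\Lambda .$$

The mean-field update always makes $\rho_\Lambda$ a Wishart law with $\nu_0+n+1$ degrees of freedom. Call its mean $A$. Maximizing over the other two factors gives, up to a constant,

$$\begin{aligned}F(A,h)={}&\tfrac{\nu_0+n}{2}\log\det A-\tfrac12\log\det(G_+\otimes A+P)-\tfrac12\operatorname{tr}(\psi_0^{-1}A)+\tfrac12h^\top A^{-1}h\\&+\max_M\Big\{h^\top Mx-\tfrac12\sum_{t\le n}(Y_t-Mx_t)^\top A(Y_t-Mx_t)-\tfrac12\|M-\Gamma_0\|_P^2\Big\}.\end{aligned}\tag{2}$$

Fixed points of the updates correspond to critical points of $F(\cdot,h)$; see Appendix B.1. We call a fixed point *stable* if it is a local maximum. There is no global maximum to be found.

**Proposition 1.** *For $h\ne0$, the supremum of the variational bound and the exact Bayes risk are both $+\infty$.*

*Proof.* Take $M=0$ and $A=\tau I$. As $\tau\downarrow0$, $F\ge|h|^2/(2\tau)-O(\log(1/\tau))$. The exact log-risk dominates the bound. ∎

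The divergence of expected utility under an uncertain variance is classical (Geweke, 2001; Weitzman, 2007). NRV define their objective as a supremum, but their algorithm evaluates $F$ at a fixed point, and we study that quantity.

**Definition.** The *stable objective* $\Phi(h)$ is the value of $F(\cdot,h)$ at the stable fixed point specified in each theorem below. A probability law $Q$ is an *implied belief* on an open set $U$ if

$$\Phi(h)=\log\int e^{h^\top y}Q(dy)+\text{constant}\qquad(h\in U).$$

An implied belief is unique, by uniqueness of Laplace transforms. When it exists, the variational and $Q$-Bayes decisions coincide for all $\lambda$ and $\mathcal D$ with $-\lambda\mathcal D\subset U$. Conversely, charging a price vector adds the same linear term to both objectives. Agreement of the interior optima at all prices then forces their gradients to agree.

## 3 The Variational Objective as a Bayes Risk

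Assume $G\succ0$, let $\hat\Gamma$ be the least squares estimate, and define

$$S=\psi_0^{-1}+\sum_{t\le n}(Y_t-\hat\Gamma x_t)(Y_t-\hat\Gamma x_t)^\top,\quad c=x^\top G^{-1}x,\quad N=\nu_0+n-k,\quad u=\frac{\sqrt{1+c}}{N}S^{1/2}h.$$

### 3.1 Main Observation

Let

$$r=\sqrt{1-4\,u\cdot u},\qquad\phi_0(u)=\frac12\Big(1-r+\log\frac{1+r}2\Big),\qquad j(\tau)=\frac1{4\sqrt\pi}\int_\tau^\infty s^{-3/2}e^{-s/4}\,ds.$$

**Theorem 1 (Flat prior).** *Let $P=0$. A fixed point exists if and only if $|u|\le1/2$. For $|u|<1/2$ there is exactly one stable fixed point, and*

$$\Phi(h)-\Phi(0)=h^\top\hat\Gamma x+N\phi_0(u).$$

*An implied belief exists on this set. It is the law of*

$$\hat\Gamma x+\frac{\sqrt{2(1+c)W}}{N}\,S^{1/2}Z,$$

*where $Z\sim\mathcal N(0,I)$ and $W$ is the value at time $N$ of an independent driftless subordinator with Lévy density $j(\tau)/\tau$.*

The proof rests on an elementary Laplace transform.

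**Lemma 1.** *For real $u$ with $|u|\le1/2$, $\ \phi_0(u)=\int_0^\infty(e^{\tau|u|^2}-1)\,j(\tau)\,d\tau/\tau$.*

*Proof.* Put $q=|u|^2$. Both sides vanish at $q=0$, and $d\phi_0/dq=1/(1+r)$. By Fubini's theorem,

$$\int_0^\infty e^{q\tau}j(\tau)\,d\tau=\frac1{4\sqrt\pi\,q}\int_0^\infty(e^{qs}-1)e^{-s/4}s^{-3/2}ds=\frac{1-r}{4q}=\frac1{1+r}.\qquad∎$$

*Proof of Theorem 1.* Replace $A$ by $NS^{-1/2}AS^{-1/2}$ in (2). Up to a constant,

$$F=h^\top\hat\Gamma x+\tfrac N2\big(\log\det A-\operatorname{tr}A+u^\top A^{-1}u\big).$$

With $\Sigma=A^{-1}$ and $v=\Sigma u$, the critical points are given by $\Sigma=I+vv^\top$, that is, by $u=v/(1+|v|^2)$. This is solvable exactly when $|u|\le1/2$.

Put $z=\Sigma^{1/2}u$, so that $|z|^2=|v|^2/(1+|v|^2)$. The second derivative of $F$ in the direction $A^{1/2}XA^{1/2}$ is $N(|Xz|^2-\frac12\operatorname{tr}X^2)$. It is negative definite if $|v|<1$ and has a positive direction if $|v|>1$. Hence the stable solution is $v=2u/(1+r)=\nabla\phi_0(u)$, and the envelope theorem gives $\Phi$.

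Finally, $\mathbb Ee^{\sqrt{2W}u^\top Z}=\mathbb Ee^{W|u|^2}=e^{N\phi_0(u)}$ by Lemma 1. ∎

The implied belief has covariance $(1+c)S/N$ and excess kurtosis $6/N$ in every direction. All its cumulants follow from $\phi_0=\sum_{m\ge1}\mathrm{Cat}_{m-1}|u|^{2m}/(2m)$, where $\mathrm{Cat}_m$ are the Catalan numbers. It differs from $\rho_y$, which is Gaussian, and from the posterior predictive, which is a Student law.

**Remark (Conjugate priors).** The prior $\operatorname{vec}\Gamma\mid\Lambda\sim\mathcal N(\operatorname{vec}\Gamma_0,V_0\otimes\Lambda^{-1})$ is proportional to the likelihood of $k$ extra observations. Their regressors are the columns of $V_0^{-1/2}$, and their responses are the columns of $\Gamma_0V_0^{-1/2}$. Theorem 1 therefore covers the conjugate versions of all three models.

### 3.2 Independent Priors

When $P\neq0$, the objective has no closed form and need not be elliptical or even. It is close to the objective of Theorem 1 in large samples. This alone proves nothing, because an arbitrarily small perturbation of a Laplace transform can fail to be the transform of a positive measure.

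Measure the size of the perturbation by

$$\epsilon=c+\frac{k+\|\hat\Gamma-\Gamma_0\|_P^2+\|P\|\,\|S\|\,\|G^{-1}\|}{N}.$$

**Theorem 2 (Independent priors).** *There is $\epsilon_d>0$, depending only on $d$, with the following property. If $\epsilon\le\epsilon_d$, there is a convex body $K$, within Hausdorff distance $O_d(\epsilon)$ of the ball $\{|u|\le1/2\}$, such that:*

1. *A fixed point exists if and only if $u\in K$. For $u\in K^\circ$ exactly one fixed point is stable.*
2. *An implied belief $Q$ exists on $\{h:u\in K^\circ\}$. It is infinitely divisible, with no Gaussian part and a strictly positive Lévy density.*
3. *$\int e^{h^\top y}Q(dy)<\infty$ if and only if $u\in K$.*

So the portfolios for which the inner iteration has no fixed point are exactly those that are infinitely risky under the implied belief.

The proof reduces the matrix fixed-point equation to a scalar equation $t=\Delta(tu)$. This is a perturbation of the Catalan equation $t=1+t^2\,u\cdot u$. The next result shows that every small holomorphic perturbation of this kind preserves positivity.

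**Proposition 2 (Persistence of positivity).** *Let $\Delta$ and $\Xi$ be holomorphic on $\{w\in\mathbb C^d:|w|<20\}$, with values in $\mathbb C$ and $\mathbb C^d$, and real at real points. Suppose that*

$$|\Delta(w)-1-w\cdot w|\le\eta,\qquad|\Xi(w)-w|\le\eta .$$

*Let $\phi$ be analytic near $0$, with $\phi(0)=0$ and $\nabla\phi(w/\Delta(w))=\Xi(w)$. If $\eta$ is small enough in terms of $d$, then*

$$K=\{w/\Delta(w):w\in\mathbb R^d,\ |w|\le3\}$$

*is a convex body within $O_d(\eta)$ of the ball of radius $1/2$. Moreover, for some $b\in\mathbb R^d$ and some Lévy density $\ell>0$,*

$$\phi(u)=b\cdot u+\int(e^{u\cdot y}-1-u\cdot y)\,\ell(y)\,dy\tag{3}$$

*near $0$. For real $u$, the integral is finite exactly on $K$.*

Both results are proved in Appendix B.

## 4 Application to Specific Statistical Models

### 4.1 Gaussian-Wishart (GW) and Autoregressive (AR) Models

**Corollary 1.** *Let the data be stationary, ergodic and square integrable, with $\mathbb EY_0Y_0^\top\succ0$. Use the GW or AR model, with $P,\Gamma_0,\nu_0,\psi_0^{-1}$ bounded in $n$ and possibly data dependent. Almost surely, for all large $n$, an implied belief exists on a centered ball whose radius is at least of order $\sqrt n$. In particular, for fixed $\lambda$ and compact $\mathcal D$, the minimizers of the stable objective are eventually exactly the Bayes portfolios of this belief.*

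*Proof.* By the ergodic theorem, $G/n$ has a positive definite limit, $\hat\Gamma$ and $S/n$ are bounded, and $|x|^2/n\to0$. Thus $\epsilon\to0$ and $|u|=O(|h|/\sqrt n)$. Apply Theorem 2. ∎

The model need not be well specified. As the cumulant generating function of a nondegenerate law, the stable objective is also analytic and strictly convex. This supplies the regularity needed in the gradient descent analysis of NRV.

### 4.2 Gaussian Process Model (GP)

Take $\Gamma_0=0$ and $P^{-1}=\mathsf K_{n+1}\otimes I$, where $\mathsf K_n$ is the Gram matrix of a fixed kernel at times $1,\dots,n$. Fix $\nu_0$ and $\psi_0$. Assume that the spectra of all $\mathsf K_n$ lie in one interval $[\kappa_-,\kappa_+]\subset(0,\infty)$. This holds for the Gaussian kernel with any fixed bandwidth, whose Toeplitz symbol is continuous and, by Poisson summation, positive.

**Theorem 3 (No implied belief).** *Let $d\ge1$, and draw the data from this model with noise covariance $\Lambda^{-1}=\Sigma_*\succ0$. There are $r_0,u_0>0$ such that, almost surely, the following holds for all large $n$.*

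*For $|h|<u_0\sqrt n$, exactly one fixed point satisfies $\|A^{-1}-\Sigma_*\|<r_0$, and it is stable. Its objective has no implied belief on any nonempty open subset of this ball.*

In the GP model the likelihood stays regular when the noise covariance becomes singular, while the Wishart prior does not. Appendix C.1 shows that this mismatch creates complex branch points inside the strip where a Laplace transform must be holomorphic.

### 4.3 Truncated Priors

A standard way to obtain a finite Bayes risk is to bound the precision. The variational supremum is then finite too, but it is no longer a Bayes risk.

**Proposition 3.** *Let $d=1$ and $Y_t\mid\Lambda\sim\mathcal N(0,\Lambda^{-1})$. Suppose that the prior on $\Lambda$ has compact support in $(0,\infty)$ and is not a point mass. Then the supremum of the variational bound over $\rho_y\otimes\rho_\Lambda$ has no implied belief on $\mathbb R$.*

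The proof is in Appendix C.2.

## 5 Conclusion

In the GW and AR models with enough data, the variational investor is an exact expected utility maximizer. The mean-field fixed point replaces a predictive law with polynomial tails by an infinitely divisible law with exponential moments. In the GP model, this interpretation holds under the conjugate prior and fails under the independent one.

**Growing dimension.** Theorem 1 has no restriction on $d$. The threshold $\epsilon_d$ in Theorem 2 is not explicit, and we do not know whether it can be chosen independently of $d$.

**Other priors.** Theorem 1 and Proposition 3 lie on opposite sides of a boundary that we have not located. It remains open to characterize the precision priors that admit an implied belief.

## A Difference Between This Work and Implicit Priors or Dual Measures

Rendsburg et al. (2022) interpret an approximate posterior as an exact posterior under an implicit prior. They start from one probability distribution per dataset. Here a single dataset produces a different distribution for each decision, and the existence of a common law is what must be proved.

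Letac (2022) and Yahata (2026) ask when the Legendre transform of a cumulant generating function is again one, and settle this for explicit exponential families. Our question is analytically related, since $\phi_0$ is the local Legendre transform of the nonconvex function $\frac12\log(1+|w|^2)$. Proposition 2 treats a whole neighborhood of this example, with no explicit formula available.

At imaginary arguments, $\phi_0$ is the exponent in Debye's approximation to the Student characteristic function. The infinite divisibility in Theorem 1 is thus a relative of Grosswald's (1976) theorem. The contour shift in Step 3 below follows the idea used by Ney and Spitzer (1966) for Green functions.

## B Proofs of Sections 2 and 3

Constants in this appendix depend only on $d$ and on orders of differentiation.

### B.1 Auxiliary Facts

**Derivation of (2).** The entropy of $\rho_\Lambda$ and the terms in $\mathbb E\log\det\Lambda$ sum to $\frac{\nu_0+n+1}2\log\det A$ plus a constant. Given $A$, the optimal $\rho_y$ and $\rho_\Gamma$ are Gaussian, with precisions $A$ and $G_+\otimes A+P$. Each contributes minus one half of the log-determinant of its precision.

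Their means $(\xi,M)$ maximize a strictly concave quadratic, and eliminating $\xi=Mx+A^{-1}h$ gives (2). These inner maximizers are unique and smooth in $A$. Hence fixed points and local maxima of the bound correspond to critical points and local maxima of $F$.

**Symbols.** A smooth function $a$ on $\mathbb R^d$ is a symbol of order $m\geq 0$ if $|\partial^\gamma a(q)|\le C_\gamma(1+|q|)^{m-|\gamma|}$ for all $\gamma$. Its inverse Fourier transform is then smooth off the origin, and is $O(|y|^{-d-m-L})$ there for every $L\ge0$. Each constant is bounded linearly by finitely many $C_\gamma$ (Stein, 1993, Chapter VI, §4, Proposition 1).

**Exponential moments.** An infinitely divisible law with Lévy density $\ell$ has a finite moment $\mathbb Ee^{u\cdot X}$ if and only if $\int_{|y|>1}e^{u\cdot y}\ell(y)dy<\infty$. The Lévy–Khintchine formula then holds at $u$ (Sato, 1999, Theorem 25.17).

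### B.2 Proof of Proposition 2

The case $\eta=0$ gives $\phi=\phi_0$. By Lemma 1, it satisfies (3) with

$$\ell_0(y)=\int_0^\infty(4\pi\tau)^{-d/2}e^{-|y|^2/(4\tau)}j(\tau)\,\frac{d\tau}\tau .$$

We have $j(\tau)\sim(4\pi\tau)^{-1/2}$ at zero and $j(\tau)\sim\pi^{-1/2}\tau^{-3/2}e^{-\tau/4}$ at infinity. Hence $|y|^{d+1}\ell_0(y)$ is bounded away from zero on bounded sets. Laplace's method at $\tau=|y|$ gives

$$\ell_0(y)\sim c_d\,|y|^{-(d+4)/2}e^{-|y|/2},\qquad c_d=2^{1-d}\pi^{-d/2}.\tag{4}$$

**Step 1: continuation to a tube.** Write $u=p+iq$, $D_0=1-4u\cdot u$, $r=\sqrt{D_0}$, $t_0=2/(1+r)$ and $w_0=t_0u$. The relation $u=w/\Delta(w)$ says that $w=tu$ with $t=\Delta(tu)$. We solve this equation in two regions.

*Away from the branch locus.* Let

$$\mathcal U=\{u:\ |p|<1+|q|/2,\ \operatorname{dist}(D_0,(-\infty,0])>1/100\}.$$

On $\mathcal U$ we have $|w_0|\le11$. For $|q|\le3$ this follows from $|1+r|\ge1$, and for $|q|\ge3$ from $|r|^2\ge\operatorname{Re}D_0\ge|q|^2$.

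Put $t=(1+\theta)t_0$, $\beta=(1-r)/(1+r)$ and $E(w)=\Delta(w)-1-w\cdot w$. The equation becomes

$$\theta(1-\beta-\beta\theta)=E((1+\theta)w_0).$$

Here $|\beta|<1$ and $|1-\beta|\ge2/11$. By Rouché's theorem there is exactly one root with $|\theta|<1/10$. It is holomorphic in $u$ and is $O(\eta)$. Thus $w(u)=w_0(u)+O(\eta)$ uniformly on $\mathcal U$.

*Near the branch locus.* Let $\mathcal V=\{|u|<2,\ |D_0|<1/2\}$. There $|u\cdot u|>1/8$, and the unperturbed roots $2/(1\pm r)$ have modulus below $7$. Rouché's theorem on $|t|=8$ gives exactly two roots $t_1,t_2$, with multiplicity.

The symmetric functions $\alpha=(t_1+t_2)/2$ and $D=(u\cdot u)^2(t_1-t_2)^2$ are holomorphic and real at real points. By the contour formulas for power sums of roots, they are within $O(\eta)$ of $1/(2u\cdot u)$ and $D_0$. The roots are $\alpha\pm\sqrt D/(2u\cdot u)$.

*Gluing.* Multiply $D-D_0$ by a conjugation-invariant cutoff that is supported in $\mathcal V$ and equals one on $\mathcal V'=\{|u|<3/2,\ |D_0|<1/4\}$. This extends $D|_{\mathcal V'}$ smoothly to $\mathbb C^d$, with $D-D_0=O(\eta)$ in every $C^m$ norm.

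The set $\{p\in\mathbb R^d:D(p)\ge0\}$ is then a smooth convex body within $O(\eta)$ of the ball of radius $1/2$. It equals $K$. Indeed, the two sets agree outside the shell $|D_0|<1/4$, and inside it both are the set where $t_1,t_2$ are real.

Since $\operatorname{Re}D$ is even in $q$,

$$\operatorname{Re}D(p+iq)\ge D(p)+3|q|^2.\tag{5}$$

The tube $K+i\mathbb R^d$ is covered by its part where $|D_0|>1/8$, which lies in $\mathcal U$, and its part in $\mathcal V'$. On the second part set

$$w(u)=\Big(\alpha(u)-\frac{\sqrt{D(u)}}{2u\cdot u}\Big)u.\tag{6}$$

On the overlap this root is $w_0+O(\eta)$, so the two definitions agree. By (5), $w$ is bounded and continuous on the tube and holomorphic inside it.

The form $\Xi(w(u))\cdot du$ is closed near $0$, hence on the whole interior, which is convex. So $\phi$ extends to the tube, with $\nabla\phi=\Xi(w)$.

If $p\in K$ and $|D_0(p+iq)|>1/8$, then $\mathcal U$ contains a ball around $p+iq$ of radius comparable to $1+|q|$. Cauchy's estimates give symbol bounds of order $0$ for $q\mapsto\nabla\phi(p+iq)$ at such points. For $\nabla\phi-\nabla\phi_0$ they give the same bounds with constants $O(\eta)$.

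**Step 2: bounded jumps.** The function $\phi(iq)$ is a symbol of order $1$. Let $\ell$ be its inverse Fourier transform, restricted to $y\ne0$. It is real, because $\phi(-iq)=\overline{\phi(iq)}$. Applying the symbol estimate to $\phi-\phi_0$ gives

$$|\ell(y)-\ell_0(y)|\le C\eta\,|y|^{-d-1}.\tag{7}$$

So $\ell>0$ on any given punctured ball, once $\eta$ is small.

**Step 3: large jumps.** Let $s_K(y)=\max_{p\in K}p\cdot y$. We claim that

$$|y|^{(d+4)/2}e^{s_K(y)}\ell(y)\longrightarrow c_d\tag{8}$$

along every sequence of admissible data and points $y$ with $\eta\to0$ and $|y|\to\infty$. No relation between the two rates is assumed.

The hypotheses are invariant under orthogonal maps, so take $y=Re_1$. Let $p$ maximize $p_1$ on $K$. Then $p=e_1/2+O(\eta)$ and $D(p)=0$. The gradient $\nabla D(p)$ is exactly parallel to $e_1$, and equals $-(4+O(\eta))e_1$.

Off the origin, $y_1e^{p\cdot y}\ell(y)$ is the inverse Fourier transform of $\partial_1\phi(p+iq)$. For interior points of $K$ this follows from Cauchy's theorem, after testing against a smooth compactly supported function. It extends to our boundary point because $\nabla\phi$ is bounded and continuous.

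Insert (6) in $\Xi_1$ and separate the even and odd powers of $\sqrt D$. On a fixed neighborhood of $e_1/2$ this gives

$$\partial_1\phi=f-g\sqrt D,$$

where $f,g$ are holomorphic and uniformly bounded, and $g(p)=1+O(\eta)$.

Let $\chi(q)$ be a fixed cutoff with small support, equal to one near $0$. By (5), (6) and Step 1, the function $\partial_1\phi+\chi g\sqrt D$, evaluated at $p+iq$, is a symbol of order $0$ with uniform bounds. Therefore, for every $L$,

$$R\,e^{Rp_1}\ell(Re_1)=-(2\pi)^{-d}\int\chi(q)\,(g\sqrt D)(p+iq)\,e^{-iRq_1}dq+O(R^{-L}).$$

Substitute $q=(s/R,\,z/\sqrt R)$ with $(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $H=\chi g\sqrt{RD}$. The left side of (8) equals

$$-(2\pi)^{-d}\int H(s,z)e^{-is}\,ds\,dz+o(1).$$

By Taylor's formula, $RD(p+iq)\to4(|z|^2-is)$ locally uniformly, together with all derivatives. So $H\to2\sqrt{|z|^2-is}$, with all derivatives off the origin.

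On the support of $\chi$, (5) and the value of $\nabla D(p)$ give $|D(p+iq)|\asymp|q_1|+|q|^2$. Consequently,

$$|\partial_s^mH|\le C_m(|s|+|z|^2)^{1/2-m}.$$

Split the integral with a fixed cutoff around $(s,z)=0$, and integrate the outer part by parts $d+2$ times in $s$. Dominated convergence applies to both parts. The limit does not depend on the sequence, so it equals the limit for $\eta=0$, which is $c_d$ by (4). This proves (8).

It follows that there are $R_1,\eta_1>0$ such that the left side of (8) lies in $[c_d/2,2c_d]$ whenever $|y|\ge R_1$ and $\eta\le\eta_1$. Now use (7) on $|y|\le R_1$. For small $\eta$, we obtain $\ell>0$ everywhere.

**Step 4: conclusion.** By (7) and Step 3, $\ell$ is a Lévy density with exponential tails. The difference

$$\phi(iq)-\int(e^{iq\cdot y}-1-iq\cdot y)\,\ell(y)\,dy$$

has inverse Fourier transform supported at $0$, so it is a polynomial. It is $O(|q|\log|q|)$ at infinity, vanishes at $0$ and is Hermitian. Hence it equals $ib\cdot q$ with $b$ real.

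The tail bounds show that the integral in (3) converges on $K^\circ$ and diverges outside $K$. Identity (3) holds on $K^\circ$ by analytic continuation. Since $\phi$ is bounded on $K$, Fatou's lemma gives convergence on $\partial K$. ∎

### B.3 Proof of Theorem 2

**Normalization.** Replace $A$ by $NS^{-1/2}AS^{-1/2}$, and write $M=\hat\Gamma+S^{1/2}BG^{-1/2}$. Let $B_0$ correspond to $M=\Gamma_0$. Put $a=G^{-1/2}x/\sqrt{1+c}$ and

$$\tilde P=N^{-1}(G^{-1/2}\otimes S^{1/2})\,P\,(G^{-1/2}\otimes S^{1/2}).$$

Define $\tilde P_+$ in the same way with $G_+$, and let both act on matrices through $\operatorname{vec}$. Each of $|a|^2$, $k/N$, $\|\tilde P\|$, $\|\tilde P_+\|$, $\|B_0\|_{\tilde P}^2$ and $\|\tilde PB_0\|_F$ is at most $\epsilon$.

Up to a constant, $F=h^\top\hat\Gamma x+N\tilde F$, where

$$\begin{aligned}\tilde F={}&\tfrac{N+k}{2N}\log\det A-\tfrac12\operatorname{tr}A+\tfrac{1-|a|^2}2u^\top A^{-1}u\\&-\tfrac1{2N}\log\det(I_k\otimes A+\tilde P_+)+\max_B\big\{u^\top Ba-\tfrac12\operatorname{tr}(B^\top AB)-\tfrac12\|B-B_0\|_{\tilde P}^2\big\}.\end{aligned}\tag{9}$$

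Put $\Sigma=A^{-1}$ and $v=\Sigma u$. The maximizer $B$ solves

$$B+\Sigma\tilde P(B-B_0)=va^\top.\tag{10}$$

Differentiation gives $\nabla_u\tilde F=(1-|a|^2)v+Ba$ and $2\nabla_A\tilde F=\Sigma-T(\Sigma,v)$, where

$$T(\Sigma,v)=I+(1-|a|^2)vv^\top+BB^\top-\mathcal E(\Sigma),$$

$$\mathcal E(\Sigma)=\tfrac1N\operatorname{tr}_k\Big[I_k\otimes\Sigma-\big(I+(I_k\otimes\Sigma)\tilde P_+\big)^{-1}(I_k\otimes\Sigma)\Big].$$

Here $\operatorname{tr}_k$ sums the $k$ diagonal blocks. For $\Sigma\succ0$ we have $0\preceq\mathcal E(\Sigma)\preceq\epsilon\Sigma$.

**Reduction to Proposition 2.** Consider complex $v$ and complex symmetric $\Sigma$ with $|v|<40$ and $\|\Sigma\|<4000$. By (10) and Neumann series, $B=O(\sqrt\epsilon)$, and $T$ is holomorphic with $T=I+vv^\top+O(\epsilon)$.

By Cauchy's estimates, $T(\cdot,v)$ is a contraction of $\{\|\Sigma\|\le2000\}$. Its fixed point $\Sigma(v)=I+vv^\top+O(\epsilon)$ is holomorphic, and real for real $v$.

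The adjugate of $I+vv^\top$ maps $v$ to $v$. Therefore

$$w=\operatorname{adj}(\Sigma(v))\,v=v+O(\epsilon),$$

and this map has a holomorphic inverse $v(w)$ on $|w|<20$. Define

$$\Delta(w)=\det\Sigma(v(w))=1+w\cdot w+O(\epsilon),\qquad\Xi(w)=(1-|a|^2)v+Ba=w+O(\epsilon).$$

Then $u=\Sigma^{-1}v=w/\Delta(w)$. By the envelope theorem, the critical value of $\tilde F$ near $w=0$ has gradient $\Xi(w)$ in $u$. So Proposition 2 applies with $\eta=O(\epsilon)$ and provides $K$ and $\ell$. Every real $w$ with $|w|\le3$ gives a fixed point, so fixed points exist on all of $K$.

**Locating all real fixed points.** Take any fixed point and put $z=\Sigma^{1/2}u$. Pair (10) with $AB$, and use $\langle B,\tilde P(B-B_0)\rangle\ge-\epsilon/4$. This gives $\|A^{1/2}B\|_F^2\le\epsilon(1+|z|^2)$.

Conjugating $\Sigma=T$ by $A^{1/2}$ first gives $(1-\epsilon)|z|^2\le1+\epsilon$. It then gives

$$A=I-zz^\top+O(\epsilon),\qquad|u|^2=z^\top Az=|z|^2(1-|z|^2)+O(\epsilon).$$

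Suppose $|z|^2>3/4$. Then $|u|^2\le3/16+O(\epsilon)$, so $u\in K$. The second line of (9) is convex in $A$. Along $A^{1/2}(I+szz^\top/|z|^2)A^{1/2}$, the second derivative of $\tilde F$ at $s=0$ is therefore at least

$$(1-\epsilon)|z|^2-\tfrac12(1+\epsilon)>0.\tag{11}$$

Such a fixed point is unstable.

Suppose instead $|z|^2\le3/4$. Then $\|\Sigma\|\le5$ and $|v|<2$. So $\Sigma=\Sigma(v)$, and the fixed point comes from a real $w$ with $|w|\le3$. Again $u\in K$.

**Uniqueness of the stable fixed point.** Fix a unit vector $e$. On $[0,3]$, the function $s/\Delta(se)$ is $C^2$-close to $s/(1+s^2)$. It thus has a single critical point $s_e$, which is a maximum and corresponds to a point of $\partial K$. Along this ray, the Jacobian $\Delta^{-d-1}(\Delta-w\cdot\nabla\Delta)$ of $w\mapsto u$ vanishes only at $s_e$.

Suppose that $X\ne0$ is in the kernel of the derivative of $\Sigma\mapsto\Sigma-T(\Sigma,\Sigma u)$. Put $\dot v=Xu$. Then $X=\Sigma'(v)\dot v$, so $\dot v\ne0$. The derivative of $\Sigma(v)^{-1}v$ in the direction $\dot v$ is $\Sigma^{-1}(\dot v-Xu)=0$. Hence the Hessian of $\tilde F$ in $A$ can be degenerate only at $s=s_e$.

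At $s=0$ this Hessian is $-\frac12\mathrm{Id}+O(\epsilon)$. At $s=3$ we have $|z|^2=9/10+O(\epsilon)$, so it has a positive direction by (11). By continuity, the fixed point is stable for $s<s_e$ and unstable for $s>s_e$. Each $u\in K^\circ$ has exactly one preimage of the first kind. This proves part 1.

**The belief.** By nondegeneracy, the stable value of $\tilde F$ is real analytic on $K^\circ$. It agrees with (3), up to a constant, near $0$ and hence throughout $K^\circ$. Let $X$ be the infinitely divisible vector with cumulant generating function $N\phi$. The law of $\hat\Gamma x+N^{-1}\sqrt{1+c}\,S^{1/2}X$ satisfies parts 2 and 3. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 3

**The limiting objective.** In this proof put $\Sigma=A^{-1}$, $u=h/\sqrt n$ and $R_\kappa=(\kappa I+\Sigma)^{-1}$. Let $g_n$ consist of the first $n$ entries of the last column of $\mathsf K_{n+1}$, so that $|g_n|\le\kappa_+$. Let $\mu_n$ be the empirical spectral measure of $\mathsf K_n$, and $\gamma_n$ its spectral measure at the vector $g_n$.

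Write $V_n=\mathsf K_n\otimes I+I\otimes\Sigma$, and let $\mathbf Y$ be the stacked data. Up to a constant, (2) becomes

$$F=h^\top m_n+\tfrac12h^\top C_nh-\tfrac12\mathbf Y^\top V_n^{-1}\mathbf Y-\tfrac12\log\det V_{n+1}+\tfrac{1-\nu_0}2\log\det\Sigma-\tfrac12\operatorname{tr}(\psi_0^{-1}\Sigma^{-1}),$$

where $m_n=(g_n^\top\otimes I)V_n^{-1}\mathbf Y$ and $C_n=\Sigma+(\mathsf K_{n+1})_{n+1,n+1}I-\int R_\kappa\,d\gamma_n$.

Let $\mathcal G_n$ be the sum of the first four terms, divided by $n$. It is holomorphic for complex $u$ and complex symmetric $\Sigma$ with $\operatorname{Re}\Sigma\succ-\kappa_-I$. It is locally bounded there, since $|\mathbf Y|^2=O(n)$ almost surely.

For fixed real $\Sigma\succ0$, the vector $m_n$ is Gaussian with bounded variance, and the quadratic form in $\mathbf Y$ has centered fourth moment $O(n^2)$. Apply the Borel–Cantelli lemma on a countable dense set of such $\Sigma$, and then Vitali's theorem. Almost surely, every subsequence has a further subsequence along which $\mu_n\to\mu$, $\gamma_n\to\gamma$ and $\mathcal G_n\to\mathcal G$ locally uniformly, with

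$$2\nabla_\Sigma\mathcal G=uu^\top+\int R_\kappa uu^\top R_\kappa\,d\gamma+\int R_\kappa(\Sigma_*-\Sigma)R_\kappa\,d\mu.\tag{12}$$

Here we used that the eigenvalues of $\mathsf K_n$ and $\mathsf K_{n+1}$ interlace.

The possible limits form a compact family. At $u=0$ each has a critical point at $\Sigma_*$, with uniformly negative definite Hessian. The implicit function theorem gives $r_0$, $u_0$ and the unique stable branch. This branch extends holomorphically to complex $|u|<u_0$, where it is the only critical point with $\|\Sigma-\Sigma_*\|<r_0$.

Suppose that implied beliefs exist for infinitely many $n$, and pass to a subsequence as above. Rotate so that $\Sigma_*=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1$ smallest.

By Landau's theorem, the Laplace transform of a positive measure is singular at every finite endpoint of its interval of convergence (Widder, 1941, Chapter II, Theorem 5b, applied to each half-line). Applied along lines, this shows that a belief implied on an open subset is implied on the whole ball. Hence

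$$M_n(\zeta)=\exp\{\Phi(\sqrt n\,\zeta e_1)-\Phi(0)\}$$

extends holomorphically to the strip $|\operatorname{Re}\zeta|<u_0$. We derive a contradiction from this.

**A path of critical points.** Take $u=\zeta e_1$ and $\Sigma=\operatorname{diag}(\sigma,s_2,\dots,s_d)$. Write $R_\kappa=\operatorname{diag}(r_1,\dots,r_d)$ and $b(\sigma)=1+\int r_1^2\,d\gamma$. For $0\le\sigma<s_1$, (12) vanishes at

$$\zeta=Z(\sigma)=i\Big(\frac{(s_1-\sigma)\int r_1^2\,d\mu}{b(\sigma)}\Big)^{1/2}.$$

At these points, the derivative of (12) in $\Sigma$ multiplies each entry of the perturbation by a scalar. For entries $(i,l)$ with $i,l\ge2$, the scalar is $-\int r_ir_l\,d\mu<0$. For entries $(1,l)$ with $l\ge2$, it is

$$-\int r_1^2\,\frac{\kappa+s_1}{\kappa+s_l}\,d\mu+|Z|^2\int r_1^2r_l\,d\gamma\ \le\ \frac1{s_l}\Big(-s_1\int r_1^2\,d\mu+|Z|^2(b-1)\Big)<0.$$

Also, $\partial_\zeta\nabla_\Sigma\mathcal G=Zb\,e_1e_1^\top\ne0$.

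**The path at finite $n$.** Use the coordinates $\sigma$ and $\omega=(\omega_1,\omega_2)$ given by

$$\Sigma=\begin{pmatrix}\sigma+\omega_1^\top\omega_2^{-1}\omega_1&\omega_1^\top\\\omega_1&\omega_2\end{pmatrix}.$$

The path lies in $\{\omega_1=0\}$ and consists of critical points, so the second derivatives just computed are unchanged. After absorbing regular $O(1/n)$ terms into $\mathcal G_n$,

$$\frac Fn=\mathcal G_n+\frac{1-\nu_0}{2n}\log\sigma-\frac{\beta(\omega)}{n\sigma}.$$

Here $\beta$ is holomorphic and equals $(\psi_0^{-1})_{11}/2>0$ on the path. With $\tau=1/(n\sigma^2)$, the critical point equations read

$$\partial_\sigma\mathcal G_n+\tau\big(\beta+\tfrac{1-\nu_0}2\sigma\big)=0,\qquad\partial_\omega\mathcal G_n-\tau\sigma\,\partial_\omega\beta=0.\tag{13}$$

Treat $\tau$ as an independent variable. Fix $\sigma_1\in(0,s_1)$ with $s_1-\sigma_1<r_0$ and $|Z(\sigma_1)|<u_0$. At $\tau=0$, the limit of (13) has invertible Jacobian in $(\zeta,\omega)$ along $[0,\sigma_1]$.

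So (13) has holomorphic solutions $(\zeta_n,\omega^{(n)})(\sigma,\tau)$, for small $\tau$ and for $\sigma$ in a fixed thin convex neighborhood $\mathcal O$ of $[0,\sigma_1]$. They converge uniformly, and $\partial_\tau\zeta_n(0,0)\to-\beta/(Z(0)b(0))\ne0$.

On the connected set $\mathcal O_n=\mathcal O\cap\{|\sigma|\ge n^{-2/5}\}$, define

$$Z_n(\sigma)=\zeta_n\big(\sigma,1/(n\sigma^2)\big).$$

Then $Z_n-Z\to0$ uniformly on $\mathcal O_n$. Since $Z$ is imaginary on $[0,\sigma_1]$, we may take $\mathcal O$ so thin that $|\operatorname{Re}Z_n|<u_0$.

**A branch point.** We have

$$Z_n'=\partial_\sigma\zeta_n-\frac{2\,\partial_\tau\zeta_n}{n\sigma^3}.\tag{14}$$

On $|\sigma|=n^{-2/5}$ the last term dominates, so $Z_n'$ has winding number $-3$ there.

The function $Z$ is not constant. Choose a small fixed circle around $0$ on which $Z'\neq0$, and on whose closed disc the limit of $\partial_\tau\zeta_n(\cdot,0)$ does not vanish. On this circle $Z_n'$ eventually has the winding number of $Z'$, which is nonnegative. Therefore $Z_n'$ has a zero $\sigma_n^*$ between the two circles. By (14), $1/(n\sigma^3)$ is bounded at this zero.

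Let $X_n(\sigma)$ be $\partial_\zeta\mathcal G_n$ evaluated along the curve of solutions. At $\sigma_n^*$, the total derivative of $\omega^{(n)}$ is bounded, $\partial_\omega\partial_\zeta\mathcal G_n=o(1)$ and $Z_n'=0$. Thus

$$X_n'(\sigma_n^*)=Z(\sigma_n^*)\,b(\sigma_n^*)+o(1)\ne0.\tag{15}$$

Near $\sigma_1$ the curve lies on the holomorphic extension of the stable branch. There the envelope theorem gives

$$M_n'\circ Z_n=nX_n\,(M_n\circ Z_n).$$

This identity extends to $\mathcal O_n$ by analytic continuation. It shows that $M_n\circ Z_n$ solves a homogeneous linear differential equation of first order, so this function never vanishes. Therefore $X_n=\big(M_n'/(nM_n)\big)\circ Z_n$, and $Z_n'(\sigma_n^*)=0$ forces $X_n'(\sigma_n^*)=0$. This contradicts (15). ∎

### C.2 Proof of Proposition 3

Let $\pi$ be the posterior of $\Lambda$, supported in $[a,b]\subset(0,\infty)$. After optimizing $\rho_y$, the bound is, up to a constant,

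$$\frac{h^2}{2\,\mathbb E\Lambda}-\tfrac12\log\mathbb E\Lambda+\tfrac12\mathbb E\log\Lambda-\mathrm{KL}(\rho_\Lambda,\pi).$$

Its supremum is attained, by weak compactness and upper semicontinuity. At a maximizer, $\rho_y=\mathcal N(\sigma h,\sigma)$ with $\sigma=1/\mathbb E\Lambda$. The update for $\rho_\Lambda$ gives

$$\sigma L_1(z)=L_0(z),\qquad z=\frac{\sigma+h^2\sigma^2}2,\qquad L_m(z)=\int\Lambda^{m+1/2}e^{-z\Lambda}\,\pi(d\Lambda).\tag{16}$$

Both $L_0$ and $L_1$ are entire.

Suppose that an implied belief exists on $\mathbb R$. Its Laplace transform $M$ is entire, and the envelope theorem gives $\sigma(h)=M'(h)/(hM(h))$. So $\sigma$ is meromorphic, and (16) holds off its poles.

At a zero of $M$, the function $\sigma$ would have a simple pole and $z$ a double pole. Every sufficiently large $z$ would then come from two distinct values of $\sigma$. This contradicts (16) whenever $L_1(z)\ne0$. Hence $M$ has no zeros.

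The variational supremum is at most the exact log-risk, so $|M(h)|\le Ce^{|h|^2/(2a)}$. By Hadamard's theorem, $\log M$ is a polynomial of degree at most two. It is even, so $\sigma$ is constant.

By (16), $L_1/L_0$ is then constant on an interval. Its derivative is minus the variance of $\Lambda$ under a measure equivalent to $\pi$. So $\pi$, and therefore the prior, is a point mass, which is a contradiction. ∎
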